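# Gradient normalization computes symbolic powers of vanishing ideals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate basis computation of vanishing ideals is designed for noisy points, and gradient normalization makes its threshold $\epsilon$ comparable with the noise level $\sigma$. However, it has not been known which ideal is computed for a given ratio of the two. In this study, we answer this question for sufficiently many samples of an arbitrary real algebraic set under small Gaussian noise. If $\sigma^2/\epsilon^2$ stays away from the integers, then, up to any fixed degree, gradient-normalized vanishing component analysis computes the $\lceil\sigma^2/\epsilon^2\rceil$-th *symbolic power* of the vanishing ideal. We further show that i) the vanishing ideal itself is recovered for all thresholds from just above $\sigma$ to a constant, with a sample size independent of $\sigma$, ii) smaller thresholds split a hypersurface into sheets located at the roots of a Hermite polynomial, and iii) the choice $\epsilon=\sigma$ is critical and can fail with asymptotic probability at least $1/2$.

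## 1 Introduction

Let $\mu$ be a compactly supported probability measure on $\mathbb R^n$, and let $I$ be the ideal of polynomials that vanish on its support. We observe a set $X$ of $m$ points
$$\mathbf x_i=\mathbf y_i+\sigma\mathbf z_i,\qquad \mathbf y_i\sim\mu,\quad \mathbf z_i\sim\mathcal N(0,E_n),\tag{1.1}$$
where all draws are independent. Approximate basis computation (Heldt et al., 2009), and in particular vanishing component analysis (VCA; Livni et al., 2013), seeks equations for such data. Kera and Hasegawa (2021) equipped VCA with gradient normalization, under which a polynomial $g$ counts as vanishing when
$$\sum_{\mathbf x\in X}g(\mathbf x)^2\le\epsilon^2\sum_{\mathbf x\in X}\|\nabla g(\mathbf x)\|^2 .$$
They proved scaling consistency and a first-order perturbation bound for a single polynomial, and they suggested choosing $\epsilon$ from the magnitude of the noise. Their experiments show an interval of thresholds that give the right number of equations. Kera and Kehrein (2025) obtained counterparts for border bases. These results do not identify the ideal that the algorithm computes, either inside that interval or below it.

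Related fitting problems are better understood. The gradient constraint goes back to Taubin (1991), and its small-noise behavior is classical when the true equation is unique up to scale (Kanatani, 2008). Without noise, ranks of moment matrices give the Hilbert function of $I$ (Pauwels et al., 2021). With Gaussian noise, debiasing the moment matrix gives consistent estimates of a hypersurface (Usevich and Markovsky, 2016) and, for any known noise covariance, of $I$ (González-Sanz et al., 2025). These methods use all polynomials of a given degree. VCA discards polynomials at each degree and multiplies only the survivors, so its search space depends on the noise.

In this study, we show that the gradient-normalized VCA computes
$$I^{(k)},\qquad k=\lceil\sigma^2/\epsilon^2\rceil,$$
the ideal of polynomials that vanish to order at least $k$ on the support of $\mu$. No smoothness, irreducibility, or genericity is assumed. To our knowledge, the result is new even for $k=1$.

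The reason is that the small extents of vanishing concentrate at $\sigma,\sigma/\sqrt2,\sigma/\sqrt3,\dots$, whatever $\mu$ is. Eigenvalues of kernel matrices on clustered points are known to split into groups of different orders of magnitude (Barthelmé and Usevich, 2021; Diab and Batenkov, 2024). Here the groups have the same order and are separated by universal constants.

The main difficulty is to show that this structure survives the discarding of polynomials. It does so once $m$ is a large multiple of $\sigma^{-2(k-1)}$. For $k=2$, we show that it can fail if $m$ does not grow as $\sigma\to0$.

**Organization of the paper.** Section 2 fixes the notation and recalls the algorithm. Section 3 determines the extents of vanishing before any polynomial is discarded. Section 4 proves the main theorem. Section 5 treats zero sets, critical thresholds, and the sample size.

## 2 Preliminaries

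### 2.1 Basic definitions and notations

Let $\mathcal P=\mathbb R[x_1,\dots,x_n]$. A subscript $\le t$ restricts a set of polynomials to degree at most $t$.

**Definition 2.1.** The $k$-th **symbolic power** of $I$ is
$$I^{(k)}=\{f\in\mathcal P\mid \partial^af\in I\text{ for all }|a|<k\},\qquad I^{(0)}=\mathcal P.$$
Its Hilbert function is $H_k(t)=\dim\mathcal P_{\le t}-\dim I^{(k)}_{\le t}$. The **order** $\ell(f)$ of $f\neq0$ is the largest $k$ with $f\in I^{(k)}$.

Since $I$ is radical, this agrees with the usual algebraic definition by the Zariski–Nagata theorem (see Dao et al., 2018, Section 2.1). Note that $\ell(f)\le\deg f$.

We fix integers $T,k\ge1$ and assume $0<\sigma\le1$. The positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\mu,T,k$ unless stated otherwise. They may change from line to line. The identity matrix is denoted by $E$. We write
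$$\|f\|_X^2=\frac1m\sum_{i=1}^m f(\mathbf x_i)^2,\qquad \|f\|_\sigma^2=\mathbb E f(\mathbf y+\sigma\mathbf z)^2,$$
and $\|\nabla^jf\|^2=\sum_{|a|=j}\|\partial^af\|^2$ for either norm.

**Definition 2.2.** Let $0\le\eta\le1/2$. The set $X$ is **$\eta$-faithful** if $\big|\|f\|_X^2-\|f\|_\sigma^2\big|\le\eta\|f\|_\sigma^2$ for all $f\in\mathcal P_{\le T}$.

### 2.2 The gradient-normalized VCA

We state the algorithm of Kera and Hasegawa (2021) in terms of subspaces.

**Algorithm 2.3.** Start with $F_0=\{1\}$ and $V_0=\mathbb R$. For $t=1,2,\dots$, do the following.

- **S1.** Let $U_1=\mathcal P_{\le1}$, and let $U_t=V_{t-1}+\operatorname{span}\{pq\mid p\in F_1,\ q\in F_{t-1}\}$ for $t\ge2$. Let $W_t$ be the orthogonal complement of $V_{t-1}$ in $U_t$ with respect to $\|\cdot\|_X$.
- **S2.** Solve the generalized eigenvalue problem on $W_t$ to obtain a basis that is orthogonal for $\|\cdot\|_X$ and orthonormal for $\|\nabla\cdot\|_X$.
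- **S3.** Put a basis element $f$ into $G_t$ if $\|f\|_X\le\epsilon$, and into $F_t$ otherwise. Set $V_t=V_{t-1}+\operatorname{span}F_t$. Stop if $F_t=\emptyset$.

For faithful $X$ and $t\le T$, both forms are positive definite on $W_t$. If the recursion is continued after termination, it produces only empty sets, so we may always run it to degree $T$.

We call
$$\nu(f)=\sigma^2\|\nabla f\|_X^2/\|f\|_X^2$$
the **level** of $f$. The **levels of a subspace** are the generalized eigenvalues of this quotient on it. The extent of vanishing of a gradient-normalized $f$ is $\sigma/\sqrt{\nu(f)}$. Thus, **S3** puts $f$ into $G_t$ exactly when $\nu(f)\ge\sigma^2/\epsilon^2$.

## 3 Quantization of the extent of vanishing

We prepare three lemmas and then show that the levels are close to integers. Let
$$q_r(u,v)=\sum_{|a|=r}\frac1{a!}\int\partial^au\,\partial^av\,d\mu,\qquad q_r(u)=q_r(u,u).$$
The operators $e^{\pm\sigma^2\Delta/2}$ act on polynomials as finite sums and are mutually inverse on each $\mathcal P_{\le t}$. The first lemma is the classical expansion in the Hermite polynomials $\mathrm{He}_a(\mathbf z)=e^{-\Delta/2}\mathbf z^a$, which also underlie the debiasing methods cited above.

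**Lemma 3.1.** *Let $f\in\mathcal P_{\le T}$ and $u=e^{\sigma^2\Delta/2}f$. Then*
$$f(\mathbf y+\sigma\mathbf z)=\sum_a\sigma^{|a|}\,\partial^au(\mathbf y)\,\frac{\mathrm{He}_a(\mathbf z)}{a!},\tag{3.1}$$
$$\|f\|_\sigma^2=\sum_r\sigma^{2r}q_r(u),\qquad \sigma^2\|\nabla f\|_\sigma^2=\sum_rr\,\sigma^{2r}q_r(u),\qquad \|\nabla^jf\|_\sigma^2\asymp\sum_{r\ge j}\sigma^{2(r-j)}q_r(u).\tag{3.2}$$

*Proof.* Applying $e^{-\Delta_{\mathbf z}/2}$ to the Taylor expansion of $u(\mathbf y+\sigma\mathbf z)$ gives (3.1). The $\mathrm{He}_a$ are orthogonal with squared norms $a!$, which gives the first formula in (3.2). The other two follow by applying it to the derivatives of $f$. For the second, we use $\sum_{i:a_i>0}1/(a-e_i)!=|a|/a!$. ∎

We now choose coordinates. The form $q_l$ is an inner product on $I^{(l)}_{\le T}/I^{(l+1)}_{\le T}$, and this space is filtered by the images of the $I^{(l)}_{\le t}$. Take an orthonormal basis adapted to the filtration, and represent each vector by a polynomial of least degree. Let $\mathcal B$ be the union of these sets over $l$. By downward induction on $l$,
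$$\{b\in\mathcal B\mid \ell(b)\ge l,\ \deg b\le t\}\quad\text{is a basis of } I^{(l)}_{\le t}.$$
The basis $\mathcal B$ does not depend on $\sigma$ or $X$. We write $|u|$ for the Euclidean norm of the coefficients of $u$ in $\mathcal B$.

Set $\varphi_b=\sigma^{-\ell(b)}e^{-\sigma^2\Delta/2}b$. Each $f\in\mathcal P_{\le T}$ has two coordinate vectors:
$$f=\sum_b\xi_b\varphi_b,\qquad u=e^{\sigma^2\Delta/2}f=\sum_bu_b\,b,\qquad \xi_b=\sigma^{\ell(b)}u_b .$$
All matrices below act on $\xi$. Let $A$ and $B$ be the matrices of the forms $\|f\|_X^2$ and $\sigma^2\|\nabla f\|_X^2$. Let $A^\circ$ and $B^\circ$ be their analogues for $\|\cdot\|_\sigma$, and let $N=\operatorname{diag}(\ell(b))$.

**Lemma 3.2.** *For sufficiently small $\sigma$, the following hold.*

1. *The $(b,b')$ entries of $A^\circ-E$ and $B^\circ-N$ are $O(\sigma^{|\ell(b)-\ell(b')|})$ if $\ell(b)\ne\ell(b')$, and $O(\sigma^2)$ otherwise.*
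2. *If $X$ is $\eta$-faithful, then $A-A^\circ$ and $B-B^\circ$ are $O(\eta)$.*
3. *The sample (1.1) is $\eta$-faithful with probability at least $1-C/(m\eta^2)$.*

*Proof.* (1) By (3.2),
$$A^\circ_{bb'}=\sum_{r\ge\max(\ell(b),\ell(b'))}\sigma^{2r-\ell(b)-\ell(b')}q_r(b,b'),$$
and $B^\circ_{bb'}$ is the same sum with an additional factor $r$. The elements of order $l$ are orthonormal for $q_l$, which gives the claim.

(2) Apply Definition 2.2 to $f$ and to each $\partial_if$, and use the boundedness of $A^\circ$ and $B^\circ$.

(3) By (3.1), for $\mathbf y\in\operatorname{supp}\mu$, the function $\varphi_b(\mathbf y+\sigma\mathbf z)$ is a polynomial in $\mathbf z$ whose coefficients are bounded uniformly in $\mathbf y$ and $\sigma$. Hence $\mathbb E\|A-A^\circ\|^2\le C/m$. Since $A^\circ\succeq E/2$, the inequality $\|A-A^\circ\|\le\eta/2$ implies faithfulness. Markov's inequality concludes the proof. ∎

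In particular, $\|f\|_X\asymp|\xi|$ when $X$ is $\eta$-faithful and $\sigma$ is small. For a subspace $W$, let $\Pi_W$ denote the projection onto $W$ that is orthogonal for $\|\cdot\|_X$.

**Lemma 3.3.** *Let $X$ be $\eta$-faithful, and let $\theta\ge\sigma+\eta$ be sufficiently small. Suppose that $\Pi_W=Q+O(\theta)$ for a symmetric projection $Q$. Set*
$$M=\Pi_WA^{-1}B\,\Pi_W-(E-\Pi_W),\qquad M^\circ=QNQ-(E-Q).$$
*The eigenvalues of $M$ are the levels of $W$, together with $-1$ on $\ker\Pi_W$. In increasing order, they differ by $O(\theta)$ from those of $M^\circ$. On a fixed circle at distance at least $1/2$ from the spectrum of $M^\circ$, the resolvent of $M$ is bounded, and the associated spectral projections of $M$ and $M^\circ$ differ by $O(\theta)$.*

*Proof.* For $\xi\in W$, the equation $M\xi=\nu\xi$ means that $\xi'^{\top}(B-\nu A)\xi=0$ for all $\xi'\in W$. By Lemma 3.2, both $M$ and the symmetric matrix $A^{1/2}MA^{-1/2}$ equal $M^\circ+O(\theta)$. The claims follow from Weyl's inequality and from integrating the resolvent identity along the circle. ∎

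**Theorem 3.4.** *Let $X$ be $\eta$-faithful, let $\rho=\sigma+\eta$ be sufficiently small, and let $t\le T$. Every level of $\mathcal P_{\le t}$ is within $O(\rho)$ of an integer, and the integer $l$ occurs $H_{l+1}(t)-H_l(t)$ times. The levels of the orthogonal complement of $\mathcal P_{\le t-1}$ in $\mathcal P_{\le t}$ are $\ell(b)+O(\rho)$, where $b\in\mathcal B$ ranges over the elements of degree $t$.*

*Proof.* The space $\mathcal P_{\le t}$ is a coordinate subspace, and $A=E+O(\rho)$. Thus, $\Pi_{\mathcal P_{\le t}}$ is within $O(\rho)$ of the coordinate projection. Apply Lemma 3.3 to it and to $\Pi_{\mathcal P_{\le t}}-\Pi_{\mathcal P_{\le t-1}}$. ∎

## 4 The ideal computed by the gradient-normalized VCA

The following example shows why symbolic powers appear rather than ordinary ones.

**Example 4.1.** Let $\mu$ be uniform on the three segments $[-1,1]$ of the coordinate axes of $\mathbb R^3$. Then $I=\langle x_1x_2,x_1x_3,x_2x_3\rangle$. The cubic $f=x_1x_2x_3$ is harmonic, so $u=f$, and $(q_0,q_1,q_2,q_3)=(0,0,\frac13,1)$. By (3.2),
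$$\frac{\sigma^2\|\nabla f\|_\sigma^2}{\|f\|_\sigma^2}=\frac{2+9\sigma^2}{1+3\sigma^2}\longrightarrow2\qquad(\sigma\to0).$$
This cubic lies in $I^{(2)}$ but not in $I^2$.

We now state the main theorem. Its proof occupies the rest of the section.

**Theorem 4.2.** *There are constants $C,c>0$ with the following property. Let $X$ be $\eta$-faithful, and suppose that*
$$\theta:=\sigma+\eta\,\sigma^{1-k}\le c,\qquad k-1+C\theta\le\frac{\sigma^2}{\epsilon^2}\le k-C\theta.\tag{4.1}$$
*For $k=1$, the lower bound on $\sigma^2/\epsilon^2$ may be replaced by $\epsilon\le c$. Then the output of Algorithm 2.3 satisfies the following for every $t\le T$.*

1. *$F_{\le t}$ is a basis of $\mathcal P_{\le t}$ modulo $I^{(k)}_{\le t}$. In particular, $|F_{\le t}|=H_k(t)$.*
2. *For $g\in G_s$, let $\widehat g$ be the unique element of $I^{(k)}$ with $g-\widehat g\in V_s$. Every element of $I^{(k)}_{\le t}$ has the form $\sum_{s\le t}\sum_{g\in G_s}h_g\widehat g$ with $\deg h_g\le t-s$.*
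3. *Every $g\in G_t$ satisfies $\|\nabla^j(g-\widehat g)\|_X\le C\theta\,\|\nabla^kg\|_X$ for $0\le j\le k$. If $I^{(k+1)}_{\le t}=0$, then also $|g-\widehat g|\le C\theta|g|$.*

In other words, a relative correction of size $O(\theta)$ turns the output into exact generators of $I^{(k)}$ up to degree $T$. By Lemma 3.2, the theorem applies to the sample (1.1) with probability at least $1-\delta$ whenever (4.1) holds with
$$\theta=\sigma+\frac{C\sigma^{1-k}}{\sqrt{m\delta}}.$$
For $k=1$, the required sample size is independent of $\sigma$, and every $\epsilon\in[(1+C\theta)\sigma,\,c]$ is admissible.

**Remark 4.3.** Suppose that $X$ consists of repeated measurements of $s$ points. Take $T$ so large that $H_k(T-1)=\dim\mathcal P/I^{(k)}$. Then the theorem covers the entire run, which ends with $|F|=s\binom{n+k-1}{n}$. Each cluster is treated as a point of multiplicity $k$.

The proof is an induction on the degree. It is not enough to know that $V_{t-1}$ is close to the expected space in the norm $\|\cdot\|_X$. New polynomials of positive order can arise by cancellation among the products in **S1**, and normalizing them magnifies earlier errors by powers of $1/\sigma$. We therefore use a weighted norm that anticipates this loss.

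Below, $X$ is $\eta$-faithful and $\theta$ is sufficiently small. The constants at degree $t$ depend on those at lower degrees, which is harmless because there are only $T$ steps.

### 4.1 A weighted norm

Call $b\in\mathcal B$ **low** if $\ell(b)<k$, and **high** otherwise. Put $\tau=\theta\sigma^{k-1}=\sigma^k+\eta$. Let $\Lambda$ be the diagonal matrix with $\Lambda_b=\sigma^{-\ell(b)}$ for low $b$ and $\Lambda_b=1/\tau$ for high $b$. Define
$$\|f\|_\Lambda^2=|\Lambda\xi|^2=\sum_b\omega_{\ell(b)}^2u_b^2,\qquad \omega_l=\begin{cases}1,&l<k,\\ \sigma^l/\tau,&l\ge k.\end{cases}$$
We have $\|f\|_X\le C\|f\|_\Lambda$. Since $\omega_k=\sigma/\theta$, we also have
$$\sigma\,\omega_l\le\omega_{l+1}\le\omega_l\quad\text{for all }l.\tag{4.2}$$

A matrix $M$ is **tame** if $M$, $\Lambda M\Lambda^{-1}$, and $\Lambda^{-1}M\Lambda$ are $O(1)$. Sums, products, and transposes of tame matrices are tame. If $M$ is tame and $M^{-1}=O(1)$, then $M^{-1}$ is tame by Cramer's rule, because conjugation preserves the determinant. This is an elementary instance of the preservation of off-diagonal decay under inversion (Jaffard, 1990).

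The matrices $A$ and $B$ are tame. Indeed, the smaller of $\Lambda_b/\Lambda_{b'}$ and $\Lambda_{b'}/\Lambda_b$ is at least $\sigma^{|\ell(b)-\ell(b')|}$ and at least $\tau\ge\eta$, so Lemma 3.2 applies.

Let $L_t$ be the span of the low $b$ with $\deg b\le t$, and let $Q_t$ be the projection onto the corresponding $\xi$-coordinates. Let $\pi:\mathcal P_{\le T}\to L_T$ be the projection with kernel $I^{(k)}_{\le T}$, and put $J=\pi e^{\sigma^2\Delta/2}$. Both $\pi$ and $J$ map $\mathcal P_{\le t}$ onto $L_t$, and $|Jf|\le\|f\|_\Lambda$.

**Definition 4.4.** A subspace $U\subset\mathcal P_{\le t}$ **lifts** $L_t$ if there is a linear map $R:L_t\to U$ with $JRv=v$ and $\|Rv\|_\Lambda\le C|v|$.

The degree $t$ is **regular** if $V_t$ lifts $L_t$ and $\dim V_t=\dim L_t$. For $k=1$, we additionally require $\|\nabla f\|_X\le C\|f\|_X$ on $V_t$. The lift into $V_t$ is denoted by $R_t$.

**Lemma 4.5.** *Suppose that $U$ lifts $L_t$. Let $Q_K$ be the symmetric projection onto $K=U\cap\ker J$. Then $\Pi_U$ is tame, and $\Pi_U=Q_t+Q_K+O(\theta)$.*

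*Proof.* We have $U=R(L_t)\oplus K$. For low $b$ with $\deg b\le t$, the properties of $R$ give
$$\sigma^{-\ell(b)}Rb=\varphi_b+\sum_{b'\text{ high}}\Phi_{b'b}\,\varphi_{b'},\qquad|\Phi_{b'b}|\le C\Lambda_b/\Lambda_{b'}\le C\theta .$$
Setting the remaining entries to zero, we obtain a tame matrix $\Phi=O(\theta)$.

The space $K$ involves only high coordinates, on which $\Lambda$ is scalar. Hence $Q=Q_t+Q_K$ is a symmetric projection that commutes with $\Lambda$. The tame matrix $S=Q+\Phi$ satisfies $S=SQ$ and maps the range of $Q$ isomorphically onto $U$. Therefore,
$$\Pi_U=S\,(S^\top AS+E-Q)^{-1}S^\top A .$$
The matrix in parentheses is tame and equals $E+O(\theta)$. Both claims follow. ∎

### 4.2 One iteration of the algorithm

We first examine **S1**.

**Lemma 4.6.** *Let $1\le t\le T$, and suppose that all degrees below $t$ are regular. Then $U_t$ lifts $L_t$. For $k=1$, the lift can be chosen with $\|\nabla Rv\|_X\le C|v|$.*

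*Proof.* For $t=1$, take $Rv=v$. Let $t\ge2$, and set $p_i=R_1\pi x_i\in V_1$. Since $J=\pi$ on $\mathcal P_{\le1}$, we have $p_i\equiv x_i$ modulo $I^{(k)}$. The coefficients of $p_i$ are bounded: for $k\ge2$ we have $p_i=x_i$, and for $k=1$ regularity bounds both $\|p_i\|_X$ and $\|\nabla p_i\|_X$.

For $f\in\mathcal P_{\le T-1}$ and $u=e^{\sigma^2\Delta/2}f$, we have
$$e^{\sigma^2\Delta/2}(p_if)=p_iu+\sigma^2\,\nabla p_i\cdot\nabla u .$$
Multiplication by $p_i$ does not decrease the order, and differentiation decreases it by at most one. By (4.2), the two terms on the right have $\omega$-weighted coefficient norms $O(\|f\|_\Lambda)$ and $O(\sigma\|f\|_\Lambda)$, respectively. As $I^{(k)}$ is an ideal, it follows that
$$\|p_if\|_\Lambda\le C\|f\|_\Lambda,\qquad |J(p_if)-\pi(x_i\,Jf)|\le C\sigma\|f\|_\Lambda.\tag{4.3}$$
The weights $\sigma^l$ also satisfy (4.2), so the same argument gives
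$$\|p_if\|_X\le C\|f\|_X.\tag{4.4}$$

Every $v\in L_t$ can be written as $v=\pi(v_0+\sum_{i=1}^nx_iv_i)$, where the $v_i\in L_{t-1}$ are fixed linear functions of $v$. Let $f_i=R_{t-1}v_i$. For $i\ge1$, decompose
$$f_i=f_i'+f_i'',\qquad f_i'\in\operatorname{span}F_{t-1},\quad f_i''=\Pi_{V_{t-2}}f_i .$$
By Lemma 4.5, both parts have $\Lambda$-norm $O(|v|)$. Define
$$\widetilde Rv=f_0+\sum_{i=1}^n\Big(p_if_i'+R_{t-1}J(p_if_i'')\Big).\tag{4.5}$$
This is well defined because $p_if_i''\in\mathcal P_{\le t-1}$. It lies in $U_t$ because $p_i\in\mathbb R+\operatorname{span}F_1$. By (4.3), $\|\widetilde Rv\|_\Lambda\le C|v|$ and
$$J\widetilde Rv=v_0+\sum_iJ(p_if_i)=v+O(\sigma|v|).$$
Thus, $R=\widetilde R(J\widetilde R)^{-1}$ is a lift.

Let $k=1$. The polynomials $f_0$, $f_i'$, and $R_{t-1}J(p_if_i'')$ lie in $V_{t-1}$ and have norm $O(|v|)$. By regularity, so do their gradients. The product rule and (4.4), applied to (4.5), give the gradient bound. ∎

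Next, we examine **S2** and **S3**.

**Lemma 4.7.** *Under the same assumptions, the levels of $W_t$ form two groups. The first consists of $\dim L_t-\dim L_{t-1}$ levels, which are at most $k-1+C\theta$, and at most $C\sigma^2$ if $k=1$. The other levels are at least $k-C\theta$. If $F_t$ consists of the eigenvectors of the first group, then $t$ is regular.*

*Proof.* Let $K=U_t\cap\ker J$. Regularity gives $V_{t-1}\cap\ker J=0$. By Lemmas 4.5 and 4.6, the projection $\Pi_{W_t}=\Pi_{U_t}-\Pi_{V_{t-1}}$ is tame, and
$$\Pi_{W_t}=(Q_t-Q_{t-1})+Q_K+O(\theta).$$
Apply Lemma 3.3. The eigenvalues of $M^\circ$ lie in $\{0,\dots,k-1\}$ on the range of $Q_t-Q_{t-1}$, are at least $k$ on $K$, and equal $-1$ on the remaining space. This gives the two groups.

Let $\Gamma$ be the circle with diameter $[-\frac12,k-\frac12]$. The matrix $M$ is tame, and its resolvent is bounded on $\Gamma$. Hence the resolvent is uniformly tame there. The spectral projection of the first group,
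$$\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta E-M)^{-1}d\zeta=Q_t-Q_{t-1}+O(\theta),$$
is therefore tame.

If this group is selected as $F_t$, adding $\Pi_{V_{t-1}}$ shows that $\Pi_{V_t}$ is tame and equals $Q_t+O(\theta)$. Consequently,
$$R'=\Pi_{V_t}Q_t\,(Q_t\Pi_{V_t}Q_t+E-Q_t)^{-1}$$
is tame, has range in $V_t$, and satisfies $Q_tR'=Q_t$. For $v\in L_t$, the coordinate vector $\xi$ of $e^{-\sigma^2\Delta/2}v$ satisfies $Q_t\xi=\xi$ and $|\Lambda\xi|=|v|$. Thus, $R_tv=R'\xi$ defines a lift into $V_t$. Also, $\dim V_t=\dim L_t$.

It remains to prove the additional claims for $k=1$. Let $v$ range over the span of the low $b$ of degree exactly $t$. With $R$ from Lemma 4.6, put
$$f=Rv-\Pi_{V_{t-1}}Rv\in W_t.$$
Lemma 4.6 and the regularity of $t-1$ give $\|\nabla f\|_X\le C|v|$. The low coordinates of $f$ in degree $t$ are those of $v$, so $\|f\|_X\ge c|v|$. By the min–max principle, the levels of the first group are at most $C\sigma^2$. The bound $\|\nabla f\|_X\le C\|f\|_X$ then holds on $\operatorname{span}F_t$, and hence on the orthogonal sum $V_t$. ∎

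### 4.3 Proof of Theorem 4.2

Degree $0$ is regular. If the degrees below $t$ are regular, then the assumption on $\epsilon$ places $\sigma^2/\epsilon^2$ between the two groups of Lemma 4.7, whose constants do not depend on $\epsilon$. By induction, every $t\le T$ is regular.

(1) We compare $\pi f$ with $Jf$ using
$$f=\sum_{r\ge0}\sum_b\frac{(-\sigma^2/2)^r}{r!}\,u_b\,\Delta^rb.\tag{4.6}$$
The term indexed by $(r,b)$ is annihilated by $\pi$ unless $\ell(b)\le k-1+2r$. For $r\ge1$, the surviving terms satisfy
$$\sigma^{2r}|u_b|\le\frac{\sigma^{2r}}{\omega_{k-1+2r}}\|f\|_\Lambda=\theta\|f\|_\Lambda .$$
Thus, $|\pi f-Jf|\le C\theta\|f\|_\Lambda$, and $\pi R_t=\mathrm{id}+O(\theta)$ on $L_t$. Hence $\pi:V_t\to L_t$ is an isomorphism, which proves (1). For $g\in G_t$, we also obtain
$$g-\widehat g=R_t(\pi R_t)^{-1}\pi g,\qquad\|g-\widehat g\|_\Lambda\le C|\pi g|.\tag{4.7}$$

(2) We adapt the generation argument for exact VCA (Livni et al., 2013). Let $\mathcal J_t\subset I^{(k)}_{\le t}$ be the space of sums in the statement. We have $U_t\subset V_t+\mathcal J_t$, and we claim that $\mathcal P_{\le t}=V_t+\mathcal J_t$. This is clear for $t\le1$. For $t\ge2$, with products of spaces denoting their spans, induction gives
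$$\mathcal P_{\le t}=(V_1+\mathcal J_1)(V_{t-1}+\mathcal J_{t-1})\subset V_1V_{t-1}+\mathcal J_t\subset U_t+\mathcal P_{\le t-1}+\mathcal J_t\subset V_t+\mathcal J_t .$$
Since $V_t\cap I^{(k)}=0$, we conclude that $\mathcal J_t=I^{(k)}_{\le t}$.

(3) Let $g\in G_t$ and $u=e^{\sigma^2\Delta/2}g$. From $\nu(g)\ge k-C\theta$, faithfulness, and (3.2),
$$\tfrac12\|g\|_\sigma^2\le\sigma^2\|\nabla g\|_\sigma^2-(k-1)\|g\|_\sigma^2\le T\sum_{r\ge k}\sigma^{2r}q_r(u)\le C\sigma^{2k}\|\nabla^kg\|_X^2 .$$
Rescale $g$ so that $\|\nabla^kg\|_X=1$. Then $|u_b|\le C\sigma^{k-\ell(b)}$, so every term of (4.6) for $g$ that survives $\pi$ is $O(\sigma)$. By (4.7), $\|g-\widehat g\|_\Lambda\le C\sigma$.

Let $u'=e^{\sigma^2\Delta/2}(g-\widehat g)$. Only coordinates of order at most $r$ contribute to $q_r$, so $q_r(u')^{1/2}\le C\sigma/\omega_r$. By (3.2) and (4.2),
$$\|\nabla^j(g-\widehat g)\|_X\le C\max_{j\le r\le T}\frac{\sigma^{r-j+1}}{\omega_r}\le\frac{C\sigma}{\omega_j}\le C\theta\qquad(j\le k).$$
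If $I^{(k+1)}_{\le t}=0$, then only orders up to $k$ occur. In this case, $|g-\widehat g|\le C|u'|\le C\sigma/\omega_k=C\theta$, whereas $1=\|\nabla^kg\|_X\le C|g|$. ∎

## 5 Further consequences and limits

In Sections 5.1 and 5.2, we assume $I\ne0$, let $d$ be the least degree of a nonzero element of $I^{(k)}$, and take $T=d$. Differentiation shows that $I^{(k+1)}_{\le d}=0$. As before, $\rho=\sigma+\eta$.

### 5.1 Splitting of hypersurfaces

For the first vanishing polynomials, the sample size need not depend on $\sigma$.

**Proposition 5.1.** *Let $X$ be $\eta$-faithful, let $\rho\le c$, and suppose that $k-1+C\rho\le\sigma^2/\epsilon^2\le k-C\rho$. Then $G_t=\emptyset$ for $t<d$, and $|G_d|=\dim I^{(k)}_{\le d}$.*

*If $I=\langle p\rangle$, then $d=k\deg p$ and $G_d=\{g\}$. After rescaling $g$, for every $\mathbf y\in\operatorname{supp}\mu$ with $\nabla p(\mathbf y)\ne0$,*
$$g(\mathbf y+\sigma s\,\mathbf n)=\|\nabla p(\mathbf y)\|^k\,\mathrm{He}_k(s)+O(\rho),\qquad\mathbf n=\frac{\nabla p(\mathbf y)}{\|\nabla p(\mathbf y)\|},$$
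*coefficientwise as polynomials in $s$.*

*Proof.* As long as nothing has been discarded, $V_{t-1}=\mathcal P_{\le t-1}$ and $U_t=\mathcal P_{\le t}$. The first claim thus follows from Theorem 3.4.

If $I=\langle p\rangle$, then $p$ is squarefree and $I^{(k)}=\langle p^k\rangle$. The only high $b\in\mathcal B$ is a multiple of $p^k$. By Lemma 3.3, a rescaled $g$ differs from $\sigma^{-k}e^{-\sigma^2\Delta/2}p^k$ by a polynomial with $\xi$-coordinates $O(\rho)$. The lowest Taylor term of $p^k$ at $\mathbf y$ is $(\nabla p(\mathbf y)\cdot\mathbf z)^k$, and $e^{-\Delta/2}(\mathbf n\cdot\mathbf z)^k=\mathrm{He}_k(\mathbf n\cdot\mathbf z)$. Now apply (3.1). ∎

The roots of $\mathrm{He}_k$ are real and simple. For small $\rho$, the computed hypersurface therefore has $k$ sheets near $\mathbf y$, displaced by approximately $\sigma$ times these roots. For example, a noisy circle of radius $r$ with $\epsilon=0.8\sigma$ yields no conic. It yields a quartic that traces the two circles of radii approximately $r\pm\sigma$.

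### 5.2 Critical thresholds

Integer values of $\sigma^2/\epsilon^2$ must be excluded from Theorem 4.2. This includes the natural choice $\epsilon=\sigma$.

**Proposition 5.2.** *Let $\epsilon=\sigma/\sqrt k$. If $m\to\infty$ and $m\sigma^4\to0$, then*
$$\limsup\ \Pr\big(|F_{\le d}|=H_k(d)\big)\le\tfrac12 .$$

*Proof.* Take $\eta=m^{-1/3}$. Then $X$ is $\eta$-faithful with probability tending to one, and $\sqrt m\,\rho^2\to0$. For faithful $X$, nothing is discarded below degree $d$. Thus, $|F_{\le d}|=H_k(d)$ requires the form $D=B-kA$ to have $\dim I^{(k)}_{\le d}$ nonnegative eigenvalues on $W_d$.

Use the basis $\varphi_b-\Pi_{\mathcal P_{\le d-1}}\varphi_b$ of $W_d$, where $\deg b=d$. The subtracted terms have coordinates $O(\rho)$, all in degrees below $d$, and $D=N-kE+O(\rho)$. Hence the matrix of the form in this basis is $D_{bb'}+O(\rho^2)$. Its low block is at most $-E/2$, and its off-diagonal blocks are $O(\rho)$. The required eigenvalue count forces the Schur complement of the low block to be positive semidefinite. In particular, $D_{bb}\ge-C\rho^2$ for a fixed high $b$.

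The entry $D_{bb}$ is an average of $m$ independent copies of $\sigma^2\|\nabla\varphi_b\|^2-k\varphi_b^2$. This variable has mean $O(\sigma^2)$ by Lemma 3.2 and bounded absolute third moment by (3.1). As $\sigma\to0$, it converges in $L^2$ to
$$\|\nabla_{\mathbf z}\psi\|^2-k\psi^2,\qquad\psi=\sum_{|a|=k}\partial^ab(\mathbf y)\,\mathrm{He}_a(\mathbf z)/a! .$$
For $\mathbf y$ in a set of positive measure, the limit has degree $2k$ in $\mathbf z$, so its variance is positive. The Berry–Esseen theorem gives $\Pr(D_{bb}\ge-C\rho^2)\to1/2$. ∎

### 5.3 Necessity of a growing sample size

Lastly, we show that $\theta$ cannot be replaced by $\sigma+\eta$ in Theorem 4.2, although Theorem 3.4 holds with that error.

**Proposition 5.3.** *Let $\mu$ be uniform on $(-3,0),(1,0),(2,0)\in\mathbb R^2$, and let $\sigma^2/\epsilon^2=3/2$. Draw $\mathbf y_i,\mathbf z_i$ for $i\le m$ once, and let $\sigma$ vary. With probability tending to one as $m\to\infty$, we have $|F_{\le3}|=6$ for all sufficiently small $\sigma$, whereas $H_2(3)=7$.*

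*Proof.* Write $x=x_1$, $w=x_2/\sigma$, and $p=x^3-7x+6$. Then $I=\langle x_2,p\rangle$ and $I^{(2)}_{\le3}=x_2^2\,\mathcal P_{\le1}$, so $H_2(3)=7$. The monic orthogonal polynomials of $\mu$ in $x$ are $P_0=1$, $P_1=x$, and $P_2=x^2+\frac97x-\frac{14}3$.

*The limit $\sigma\to0$.* On cubics in $(x,w)$, the forms $A$ and $B$ converge to the averages of $f^2$ and $(\partial_wf)^2$ over the points $(y_{i,1},z_{i,2})$. These limits are polynomial in a parameter $\vartheta$, which consists of the three cluster frequencies and the first six moments of $w$ in each cluster. Let $\vartheta^\circ$ be its population value.

At $\vartheta^\circ$, the polynomials $P_i(x)\mathrm{He}_j(w)$ are orthogonal for both forms and have level $j$. Hence, for $\vartheta$ in a small box around $\vartheta^\circ$, we have $V_1=\mathcal P_{\le1}$ for small $\sigma$, and $\operatorname{span}F_2$ converges to the span of
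$$f_1=x^2+\alpha w^2+a_1x+a_2w+\text{const},\qquad f_2=xw+\beta w^2+a_3x+a_4w+\text{const}.$$
The coefficients are analytic in $\vartheta$. Let $\mathcal D(\vartheta)$ be the determinant of the coefficient vectors of
$$1,\ x,\ w,\ f_1,\ f_2,\ xf_1,\ wf_1,\ xf_2,\ wf_2,\ p.\tag{5.1}$$
The first nine are limits of generators of $U_3$.

Suppose that $\mathcal D(\vartheta)\neq0$, and let $Z=\operatorname{span}\{x^iw^j\mid i\le2,\ i+j\le3\}$. For small $\sigma$, we then have $U_3=\{f+\gamma_\sigma(f)p\mid f\in Z\}$, where the functionals $\gamma_\sigma$ stay bounded. Both $\|p\|_X$ and $\sigma\|\nabla p\|_X$ tend to zero. Thus, the levels of $W_3$ converge to those of the limit forms on the orthogonal complement of $\operatorname{span}\{1,x,w,f_1,f_2\}$ in $Z$. These are continuous in $\vartheta$ and equal $1,2,2,3$ at $\vartheta^\circ$. If the box is small, then $|F_3|=1$ and $|F_{\le3}|=6$.

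*The determinant is not identically zero.* Take uniform frequencies and the moments of $w=w_0+sP_2(x)$. Here $w_0$ is independent of $x$, and its first six moments are standard Gaussian except that $\mathbb Ew_0^3=s$. Put $\kappa=\mathbb EP_2^2>0$. Orthogonalizing $x^2,xw,w^2$ against $1,x,w$ gives
$$e_1=P_2-\kappa sw+O(s^2),\qquad e_2=xw-\frac{\kappa s}{\mathbb Ex^2}\,x+O(s^2),\qquad e_3=w^2-1-sw+O(s^2),$$
where the errors are polynomials of degree at most one. Using $\mathbb Ex=\mathbb EP_2=\mathbb E[xP_2]=0$, we find
$$A(e_1,e_3),\ A(e_2,e_3),\ B(e_2,e_3)=O(s^2),\qquad B(e_1,e_1),\ B(e_1,e_2)=O(s^2),$$
$$B(e_1,e_3)=\kappa s^2+O(s^3),\qquad B(e_3,e_3)=4+O(s).$$
The eigenvector with level near $2$ is therefore $g=e_3+O(s^2)e_1+O(s^2)e_2$. The polynomials $f_1=e_1+\alpha e_3$ and $f_2=e_2+\beta e_3$ are $B$-orthogonal to $g$. This gives
$$\alpha=-\tfrac\kappa4s^2+O(s^3),\qquad\beta=O(s^2),\qquad a_1=\tfrac97+O(s),\qquad a_2,a_3,a_4=O(s).$$

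Let a linear functional $\lambda$ on cubics annihilate (5.1), and put $\zeta=\lambda(w^2)$. Then $\lambda(x^2)=-\alpha\zeta$, $\lambda(xw)=-\beta\zeta$, and $\lambda(x^3)=0$. The four products yield
$$\begin{aligned}\alpha\lambda(xw^2)&=(a_1\alpha+a_2\beta)\zeta,\\ \lambda(x^2w)+\beta\lambda(xw^2)&=(a_3\alpha+a_4\beta)\zeta,\\ \lambda(x^2w)+\alpha\lambda(w^3)&=(a_1\beta-a_2)\zeta,\\ \lambda(xw^2)+\beta\lambda(w^3)&=(a_3\beta-a_4)\zeta.\end{aligned}$$
For small $s\neq0$, the first three equations successively give
$$\lambda(xw^2)=\big(\tfrac97+O(s)\big)\zeta,\qquad\lambda(x^2w)=O(s^2)\zeta,\qquad\lambda(w^3)=O(1/s)\zeta.$$
The fourth then gives $\lambda(xw^2)=O(s)\zeta$. Hence $\zeta=0$ and $\lambda=0$, so $\mathcal D\ne0$ at this parameter.

*Random samples.* By continuity, for every frequency vector near the uniform one, $\mathcal D$ is a nonzero analytic function of the eighteen moments. Its zero set has measure zero. Given cluster sizes of at least six, the empirical moments have a joint density, because the Jacobian of the first six power sums has full rank almost everywhere. By the law of large numbers, $\vartheta$ lies in the box and $\mathcal D(\vartheta)\ne0$ with probability tending to one. ∎

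## 6 Conclusion

This study identified the ideal that the gradient-normalized VCA computes under small isotropic Gaussian noise. The threshold selects an order of vanishing, and the output passes through $I,I^{(2)},I^{(3)},\dots$ as $\epsilon$ crosses $\sigma,\sigma/\sqrt2,\dots$. To recover $I$, one should choose $\epsilon$ strictly above the noise level.

Our constants depend on $\mu$ and on the degree bound and are not explicit. In degrees where $I^{(k+1)}$ is nonzero, we control the generators through their derivatives at the data, not through their coefficients. We showed that the sample size must grow as $\sigma\to0$ for $k=2$, but we do not claim that the rate $\sigma^{-2(k-1)}$ is optimal.
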